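\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\dd}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[1]{\smallskip\noindent{\em Proof of #1:}}

\title{How Many Basis Vectors Does Tail Dependence Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooley and Thibaud turned the positive orthant into a vector space and summarized extremal dependence by a completely positive matrix.
We ask for the least dimension of a subspace which contains a regularly varying random vector with a given such matrix.
For a covariance matrix the answer would be the rank. For extremes it can stay bounded while the rank grows.
For the Brown--Resnick model on $\R^d$ with variogram exponent $\beta$, the dimension needed to handle every finite set of sites is exactly $d+2$ if $\beta\le 6/5$ and $\beta\neq1$; for $d\le2$ the range extends to $3/2$.
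It is finite for all $\beta<2$ and infinite for $\beta=2$.
For Mat\'ern dependence of smoothness $\nu$ it grows like $\nu^d$.
Stationarity is not essential: on a compact region, any sufficiently smooth dependence function needs only a bounded dimension once it is mixed with an arbitrarily small exponential component.
The results concern the pairwise matrix, not the full angular measure.
\end{abstract}

\section{Introduction}

Dimension reduction for extremes often starts from the tail pairwise dependence matrix $\Sigma$ of \citet{ct}, whose entries go back to \citet{lr}.
Its leading eigenvectors span the best linear approximation to the angular measure \citep{ds,csw}.
Its nonnegative factorizations give models with independent factors, and \citet{kz} compute approximate ones with one factor per variable.
\citet{bb} allow dependent factors with nonnegative loadings.
In all these approaches, reproducing $\Sigma$ exactly takes at least ${\rm rank}(\Sigma)$ components. For the usual spatial models this is the number of sites.

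Cooley and Thibaud also give the orthant a vector space structure, in which the eigenvectors become a basis.
We ask how few vectors of this space are enough to span a random vector with matrix $\Sigma$.
We have not found the question in the literature, perhaps because the answer appears to be the rank.
It is not. Four basis vectors reproduce the matrix of a planar Brown--Resnick process with exponent $\beta\le3/2$ at any number of sites, and for $\beta\ne1$ three do not.
In the families we study, the answer is governed by the dimension of the region and by the smoothness of the dependence.
Smoothness makes eigenvalues decay quickly, yet here it forces the number of basis vectors up.

The closest earlier work concerns matrices written as the positive part of a matrix of low rank \citep{saul}.
It is known that rank three suffices for an identity matrix, and rank $d+2$ for thresholded squared distances in $\R^d$ \citep{gps}. We use the second fact.
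There the nonnegative matrix is given. Here only its Gram matrix is given, so upper bounds must find a suitable factorization and lower bounds must exclude all of them.
A second precedent is \citet{sbs}, who show that Brown--Resnick processes can share their tail correlation function with processes built from radial storms.

We recall the setting. A random vector $X$ in $[0,\infty)^p$ is taken to be regularly varying with index two, in the sense that $n\Pr(n^{-1/2}X\in\cdot)$ converges vaguely to a measure with polar form $2r^{-3}\dd r\,\dd H(w)$, for the Euclidean norm.
Its tail pairwise dependence matrix is $\Sigma=\int ww^T\dd H(w)$.
The matrices which arise are the nonzero completely positive ones, that is, those of the form $AA^T$ with $A\ge0$.
We call a kernel $\sigma$ on a set $D$ a \emph{dependence function} if $\{\sigma(s,s')\}_{s,s'\in S}$ is completely positive for every finite $S\subset D$. It has \emph{unit scale} if $\sigma(s,s)=1$.

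\section{Subspaces and transformed-linear rank}
\label{sec:rank}

Let $t(y)=\log(1+e^y)$ and $y^{(0)}=\max(y,0)$, both applied entrywise.
The space $\mathbb X^p=(0,\infty)^p$ has operations $x\oplus x'=t\{t^{-1}(x)+t^{-1}(x')\}$ and $a\circ x=t\{at^{-1}(x)\}$, and matrices act by $A\circ x=t\{At^{-1}(x)\}$.
Its subspaces are the sets $t(L)$, where $L$ is a subspace of $\R^p$.
Define the \emph{transformed-linear rank} $\kappa(\Sigma)$ as the least dimension of a subspace of $\mathbb X^p$ which almost surely contains some random vector with tail pairwise dependence matrix $\Sigma$.
Proofs of the numbered results are in the appendix.

\begin{proposition}\label{prop:equiv}
For $\Sigma\neq0$ and a subspace $L\subset\R^p$, the following are equivalent:
\begin{itemize}
\item[(a)] some random vector in $t(L)$ has tail pairwise dependence matrix $\Sigma$;
\item[(b)] $\Sigma=\int_L y^{(0)}(y^{(0)})^T\dd\mu(y)$ for some measure $\mu$;
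\item[(c)] $\Sigma=A^{(0)}(A^{(0)})^T$ for a real matrix $A$ whose columns lie in $L$.
\end{itemize}
Hence $\kappa(\Sigma)=\min\{{\rm rank}(A):A^{(0)}(A^{(0)})^T=\Sigma\}$.
\end{proposition}

The vector in (a) can be taken to be $A\circ Z$, with independent Pareto variables $Z_j$.
\citet[Corollary 1]{ct} observe that the negative entries of $A$ do not affect its angular measure. We use these free entries to lower the rank of $A$.

It follows that $\kappa(\Sigma)\le{\rm rank}(\Sigma)$, that $\kappa$ is subadditive, and that it is unchanged by rescaling the variables.
No bound of smaller order than $p$ holds in general.
Let $M$ be a nonsingular $r\times r$ matrix with positive entries, and let $\Sigma=BB^T$ with $B^T=(I_r,M^T)$.
The columns of any nonnegative factor of $\Sigma$ have the form $(x,Mx)$.
Since the leading block of $\Sigma$ is $I_r$, each $x$ lies on a coordinate axis, and every axis occurs.
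Thus any $A$ in (c) contains a positive multiple of every column of $M$, and $\kappa(\Sigma)=r=p/2$.

For a dependence function, let $\kappa(\sigma,D)$ be the supremum of $\kappa$ over all finite sets of sites in $D$.

\section{Construction from paraboloid storms}

For $c\in\R^d$, $r>0$ and an odd integer $m\ge1$, let
\[
\phi_{c,r}(s)=\big(1-\|s-c\|^2/r^2\big)^{(0)},\qquad
\psi_m(h)=\int\phi_{c,1}^m(0)\,\phi_{c,1}^m(h)\,\dd c .
\]
Every storm $\phi_{c,r}$ is the positive part of a function in
\[
V={\rm span}(1,s_1,\ldots,s_d,\|s\|^2).
\]
Since $m$ is odd, $\phi^m_{c,r}$ is the positive part of a form of degree $m$ in these $d+2$ functions.
They satisfy one quadratic relation, so such forms span a space of dimension at most
\[
N_m=\binom{m+d+1}{d+1}-\binom{m+d-1}{d+1}=\binom{m+d}{d}+\binom{m+d-1}{d}.
\]
In particular $N_1=d+2$. The next criterion tells when storms of this shape suffice.

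\begin{proposition}\label{prop:upper}
Let $m$ be odd and let $n\ge2m+1+d/2$ be an integer.
Let $g$ be bounded and continuous on $[0,\infty)$ and smooth on $(0,\infty)$.
Suppose that $G(x)=(m+\frac12)g(x)-xg'(x)$ is bounded, vanishes at infinity, and satisfies $(-1)^nG^{(n)}\ge0$.
Then, for a finite measure $M$ on $(0,\infty)$,
\begin{equation}\label{eq:mix}
\begin{split}
g(\|s-s'\|^2)&=\int\psi_m\{(s-s')/r\}\,\dd M(r)\\
&=\iint\phi^m_{c,r}(s)\,\phi^m_{c,r}(s')\,r^{-d}\dd c\,\dd M(r).
\end{split}
\end{equation}
Consequently this kernel is a dependence function with $\kappa\le N_m$ on $\R^d$.
\end{proposition}

Criteria of this kind are classical in geostatistics; \citet{gneiting} treats storms which are indicators of balls.
Paraboloids are needed here because their values, as well as their supports, come from a fixed space of functions.

\section{Lower bounds}

The first obstruction is the dimension of the region.

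\begin{proposition}\label{prop:top}
Let $D\subset\R^d$ have nonempty interior, and let $\sigma$ be a continuous dependence function on $D$ with unit scale and $\sigma(s,s')<1$ for $s\ne s'$.
\begin{itemize}
\item[(a)] Then $\kappa(\sigma,D)\ge d+1$.
\item[(b)] Suppose also that $\sigma(s,s')=\rho(\|s-s'\|)$, where $\rho$ is real analytic on $(0,\infty)$ and has no analytic extension across $0$. Then $\kappa(\sigma,D)\ge d+2$.
\end{itemize}
\end{proposition}

No continuity is assumed of the basis vectors, and they may change with the set of sites.
The proof shows that $d+1$ basis vectors would produce a curve along which the off-diagonal blocks of $\sigma$ have rank at most four.
Topological arguments have also been used to bound the related sign rank \citep{hhm}.

The second obstruction is smoothness.

\begin{proposition}\label{prop:smooth}
Let $\sigma(s,s')=\int e^{{\rm i}\xi^T(s-s')}\hat\sigma(\xi)\dd\xi$ be a dependence function, where $\hat\sigma$ is a probability density with $\int\|\xi\|^{2n}\hat\sigma(\xi)\dd\xi<\infty$ for an integer $n\ge0$.
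If $D\subset\R^d$ has nonempty interior, then $\kappa(\sigma,D)\ge\binom{n+d}{d}$.
\end{proposition}

Informally, a kink contributes infinite variance to a high derivative.
All the variance of the first $n$ derivatives must therefore come from places where storms are positive, and there the positive part has no effect.

\section{Nonstationary dependence}

Write $\sigma_\beta(s,s')=\exp(-\|s-s'\|^\beta)$.
Formula~\eqref{eq:mix} relies on isotropy, but a bounded rank survives perturbations which have no symmetry under translations or rotations.

\begin{proposition}\label{prop:stable}
For $0<\beta\le1$ and $T>0$ there is $\delta=\delta(d,\beta,T)>0$ with the following property.
Let $R(s,s')=R(s',s)$ be a kernel on $\R^d$ which vanishes when $s=s'$ and when $\|s-s'\|\ge T$.
Suppose that off the diagonal $R$ is of class $C^{d+2}$, with
\[
|\partial^aR(s,s')|\le\delta\|s-s'\|^{\beta-|a|},\qquad 0\le|a|\le d+2 .
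\]
Then $\sigma_\beta+R$ is a dependence function, and $\kappa(\sigma_\beta+R,\R^d)\le2^{d+1}(d+4)$.
\end{proposition}

The proof adds storms consisting of two distant paraboloids. The basis which carries them depends on the sites.

\begin{corollary}\label{cor:rough}
Let $\sigma$ be a dependence function with unit scale and of class $C^{d+2}$ on $U\times U$, where $U\subset\R^d$ is open.
For every compact $D\subset U$, $0<\beta\le1$ and $0<\varepsilon<1$,
\[
\kappa\{(1-\varepsilon)\sigma+\varepsilon\sigma_\beta,D\}<\infty .
\]
\end{corollary}

\section{Applications}

Throughout this section, $D\subset\R^d$ is any set with nonempty interior.

\subsection{Brown--Resnick dependence}

Let $W$ be a centered Gaussian process with stationary increments, semivariogram $\gamma$ and $W(0)=0$.
With tail index two, the Brown--Resnick process \citep{ksh} has spectral functions $\exp[\{W(s)-\gamma(s)\}/2]$.
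Its dependence function is their second moment, $\exp\{-\gamma(s-s')/4\}$.
Up to the unit of length, power variograms therefore give $\sigma_\beta$ with $0<\beta\le2$.

\begin{corollary}\label{cor:br}
\begin{itemize}
\item[(a)] Let $0<\beta\le6/5$, or let $d\le2$ and $0<\beta\le3/2$.
If $\beta\ne1$, then $\kappa(\sigma_\beta,D)=d+2$. If $\beta=1$, it is $d+1$ or $d+2$.
\item[(b)] If $\beta<2$, then $\kappa(\sigma_\beta,D)\le N_m$ for every positive odd $m\ge\beta/(2-\beta)-1/2$.
\item[(c)] $\kappa(\sigma_2,D)=\infty$.
\end{itemize}
\end{corollary}

The eigenvalues give no hint of this. The matrices have full rank.
For $p$ sites in $\mathbb Z^d$ their row sums are bounded, so any fixed number of eigenvalues accounts for a fraction $O(1/p)$ of the trace.
In the other direction, the Smith model $\beta=2$ has very rapidly decaying eigenvalues on a bounded region, but needs an unbounded number of basis vectors.
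By Corollary~\ref{cor:rough}, the number becomes bounded on that region if $\sigma_2$ is replaced by $0.99\,\sigma_2+0.01\,\sigma_1$.

In the plane, the basis in (a) consists of the transforms of $1$, $s_1$, $s_2$ and $\|s\|^2$.
It resembles the four leading eigenvectors reported for Swiss rainfall by \citet{ct}, although we draw no statistical conclusion from this.

\subsection{Mat\'ern dependence}

Let $\rho_\nu(r)=2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)$, and let $\kappa_\nu$ be the transformed-linear rank of $\rho_\nu(\|s-s'\|)$ on $D$.

\begin{corollary}\label{cor:matern}
For $\nu>0$, let $m$ be the least positive odd integer with $m\ge\nu-1/2$. Then
\[
\binom{\lceil\nu\rceil-1+d}{d}\le\kappa_\nu\le N_m .
\]
Thus $1+o(1)\le d!\,\nu^{-d}\kappa_\nu\le2+o(1)$ as $\nu\to\infty$ with $d$ fixed.
If $\nu<3/2$ and $\nu\ne1/2$, then $\kappa_\nu=d+2$.
If $d=1$ and $\nu=m+1/2$, then $\kappa_\nu=m+1$.
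\end{corollary}

The last case attains the bound of Proposition~\ref{prop:smooth}.
For $m=1$ it also shows that the condition at $0$ cannot be dropped from Proposition~\ref{prop:top}(b).

\section{Discussion}

Our results do not conflict with the optimality of principal components.
At large scales $t(L)$ follows the set $\{y^{(0)}:y\in L\}$, which bends along the faces of the orthant and can span all of $\R^p$.
If $X$ itself obeys the lower-tail condition of \citet{ct}, then $t^{-1}(X)$ has the same limit measure as $X$, and $L$ must contain the range of $\Sigma$.
The whole gain thus comes from vectors whose preimages have large negative components.

As with any model built from a completely positive factorization, only $\Sigma$ is matched.
Other tail probabilities may differ from those of the original process.
The basis coefficients are also dependent, so a small dimension need not mean few parameters.

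We have not decided between $d+1$ and $d+2$ for the exponential kernel, nor closed the factor of two in Corollary~\ref{cor:matern}.
The constant in Proposition~\ref{prop:stable} is unlikely to be sharp.

\appendix
\section{Appendix}

\subsection{Lemmas}

The first lemma is a standard fact of dimension theory.

\begin{lemma}\label{lem:fibre}
A continuous map $\pi:[0,1]^d\to\R^{d-1}$ is constant on some compact connected set which meets two opposite faces.
\end{lemma}

\pf{Lemma~\ref{lem:fibre}}
Fix $\eta>0$. Give $z\in\R^{d-1}$ a color $c\in\{0,\ldots,d-1\}$ such that every coordinate of $z$ is at least $\eta/(2d)$ from $\eta(\mathbb Z+c/d)$.
This is possible because each coordinate excludes at most one color.
Color a fine grid in the cube through $\pi$.
The Hex theorem \citep{gale} says that a grid in $d$ dimensions with $d$ colors has a path of neighboring points of one color which joins opposite faces.
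If the grid is fine enough, $\pi$ maps this path into a cube of side $\eta$.
Let $\eta$ and the mesh tend to zero, and take a Hausdorff limit of the polygonal paths.
\smallskip

Call $f$ \emph{admissible} if it is a positive multiple of $\phi_{c,r}$, or of $\phi_{c,r}+\phi_{c',r}$ with $\|c-c'\|\ge10\sqrt d\,r$.
The next proof adapts the polynomials which show that cyclic polytopes are neighborly.

\begin{lemma}\label{lem:pairs}
Let $\Sigma$ be a finite sum of matrices $ff^T$, where each $f$ is an admissible function restricted to a finite set $S$.
Then $\kappa(\Sigma+\varepsilon I)\le2^{d+1}(d+4)$ for every $\varepsilon>0$.
\end{lemma}

\pf{Lemma~\ref{lem:pairs}}
Put $\ell=2^{d+1}$. For a given $f$, consider the dyadic cubes with side in $(2r,4r]$.
Each ball of radius $r$ meets at most $2^d$ of them, and no cube meets both balls.
Hence $f=\sum_i1_{I_i}F_i^{(0)}$ on $S$, with $F_i\in V$ and at most $\ell$ distinct cubes $I_i$ of one level, each meeting $S$.

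Number consecutive dyadic levels $0,\ldots,J$ from coarse to fine, so that they include all the levels used and level $J$ separates $S$.
At each level, label the cubes by distinct positive integers, and let $n_j(s)$ be the label of the cube containing $s$.
With $K=2\ell+1$ and small $\theta>0$, define
\[
\iota(s)=\sum_{j=0}^J\theta^{K^j}n_j(s)\in[0,1].
\]
Let $L\subset\R^S$ be spanned by $\iota^aF$ for $0\le a<\ell$ and $F\in V$, together with $\iota^a$ for $0\le a\le2\ell$.
Then $\dim L\le\ell(d+2)+\ell+1\le\ell(d+4)$.

Suppose that $f$ uses level $j$, and put $\tau=\theta^{K^j}$.
As $\theta\to0$, values of $\iota$ differ by $O(\tau^K)$ within a cube of this level, and by at least $\tau/2$ between cubes.
Choose $z_i\in\iota(I_i\cap S)$, and let $P_i$ be the Lagrange polynomials for these nodes.
They and their derivatives are $O(\tau^{1-\ell})$ on $[0,1]$. Set
\[
y=\sum_iP_i(\iota)F_i-\tau^{-3\ell}\prod_i(\iota-z_i)^2-\tau\ \in L .
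\]
On $I_i\cap S$ we have $y=F_i-\tau+O(\tau^{\ell+2})$.
At all other sites the first term is $O(\tau^{1-\ell})$ and the subtracted product is at least $4^{-\ell}\tau^{-\ell}$, so $y<0$.
Thus $y^{(0)}\le f$ for small $\theta$, and $y^{(0)}\to f$.

It follows that $E=\Sigma-\sum y^{(0)}(y^{(0)})^T$ has nonnegative entries and tends to zero.
For small $\theta$, the matrix $E+\varepsilon I$ is diagonally dominant.
It is then a nonnegative combination of matrices $1_B1_B^T$, where $B\subset S$ has one or two elements.
Since $\iota$ is injective, $1_B$ is the positive part of $1-C\prod_{s\in B}\{\iota-\iota(s)\}^2\in L$ for large $C$.
Proposition~\ref{prop:equiv} completes the proof.
\smallskip

The last lemma is a reproducing formula of Calder\'on type.

\begin{lemma}\label{lem:expand}
There are constants $Q\ge4$ and $C$, depending only on $d$, such that the following holds with $r_j=Q^{-j}/(40\sqrt d)$.
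Let $g\in C^{d+2}(\R^{2d})$ be a symmetric kernel, supported in $\{1\le\|s-s'\|\le2\}$, whose derivatives of orders $0,\ldots,d+2$ are bounded by one. Then
\[
g(s,s')=\sum_{j\ge0}r_j^{-2d}\iint a_j(c,c')\,\phi_{c,r_j}(s)\,\phi_{c',r_j}(s')\,\dd c\,\dd c',
\]
where $a_j$ is symmetric, is supported in $\{3/4\le\|c-c'\|\le9/4\}$, and satisfies $|a_j|\le CQ^{-j(d+3/2)}$.
Each $a_j$ is the convolution of $g$ with a fixed function.
\end{lemma}

\pf{Lemma~\ref{lem:expand}}
Let $\Phi$ be the probability density proportional to $\phi_{0,1}(s)\phi_{0,1}(s')$.
Choose a bounded symmetric $\chi$, supported in the unit ball of $\R^{2d}$, such that $\chi*\Phi$ has integral one and zero moments of orders $1,\ldots,d+1$.
These conditions form a triangular system for the moments of $\chi$.
Let $\chi_j$ and $\Phi_j$ be the dilations by $r_j$ which preserve integrals. Put
\[
g_0=g,\qquad a_j=\chi_j*g_j,\qquad g_{j+1}=g_j-\Phi_j*a_j .
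\]
Write $|\cdot|_*$ for the largest supremum norm of a derivative of order $d+2$.
For some $C_0\ge2$ independent of $Q$, we have $|g_{j+1}|_*\le C_0|g_j|_*$, and Taylor's formula gives $\|g_{j+1}\|_\infty\le C_0r_j^{d+2}|g_j|_*$.
With $Q=C_0^2$ this yields $\|g_j\|_\infty\le CQ^{-j(d+3/2)}$.
Hence the $a_j$ satisfy the stated bound, and $g=\sum_j\Phi_j*a_j$ by telescoping.
The supports grow in total by at most $3\sum r_j\le1/10$.
Finally, absorb the normalizing constant of $\Phi$ into $a_j$.

\subsection{Proofs of propositions and corollaries}

\pf{Proposition~\ref{prop:equiv}}
The set $L^{(0)}=\{y^{(0)}:y\in L\}$ is a finite union of polyhedral cones, and so is closed.
Since $0\le t(y)-y^{(0)}\le\log2$, a vector in $t(L)$ has its angular measure on $L^{(0)}$.
Under either (a) or (b), $\Sigma$ is therefore the integral of $ww^T$ against a finite measure on the compact set of unit vectors in $L^{(0)}$.
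Carath\'eodory's theorem gives (c), and (c) clearly implies (b).

Given (c), take independent $Z_j$ with $\Pr(Z_j>z)=z^{-2}$ for $z\ge1$.
Then $A\circ Z$ lies in $t(L)$ and differs from $(AZ)^{(0)}$ by a bounded vector.
The limit measure of $Z$ lies on the axes, and $z\mapsto(Az)^{(0)}$ is continuous and homogeneous.
So each column $a$ of $A$ with $a^{(0)}\neq0$ contributes angular mass $\|a^{(0)}\|^2$ in the direction of $a^{(0)}$. This gives (a).

\pf{Proposition~\ref{prop:upper}}
Write $\psi_m(h)=\Psi(\|h\|^2/4)$ and $v=m+d/2$.
The Fourier transform of $\psi_m$ is proportional to $\|\xi\|^{-2v}J_v(\|\xi\|)^2$.
For $0<u<d/2$, that of $\|h\|^{2u-d}$ is $\pi^{d/2}4^u\Gamma(u)\|\xi\|^{-2u}/\Gamma(d/2-u)$.
We combine Parseval's formula with the Weber--Schafheitlin integral \citep[\S13.41]{watson},
\[
\int_0^\infty r^{-\lambda}J_v(r)^2\dd r=
\frac{\Gamma(\frac\lambda2)\,\Gamma(v+\frac{1-\lambda}2)}{2\sqrt\pi\,\Gamma(\frac{1+\lambda}2)\,\Gamma(v+\frac{1+\lambda}2)},
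\qquad0<\lambda<2v+1,
\]
at $\lambda=2u+2m+1$. With $b=2m+1+d/2$, and up to a factor free of $u$, this gives
\[
\int_0^\infty x^{u-1}\Psi(x)\dd x\ \propto\ \frac{\Gamma(u)\,\Gamma(u+m+\frac12)}{\Gamma(u+m+1)\,\Gamma(u+b)} .
\]
The bounded function
\[
g_0(x)=\int_x^\infty(x/z)^{m+1/2}\{(1-z)^{(0)}\}^{n-1}\dd z/z
\]
has Mellin transform $\Gamma(n)\Gamma(u)/\{(u+m+\frac12)\Gamma(u+n)\}$.
The ratio of the two transforms is proportional to
\[
\frac{\Gamma(u+m+1)}{\Gamma(u+m+\frac32)}\,\frac{\Gamma(u+b)}{\Gamma(u+n)}\ \propto\ {\rm E}(B^u).
\]
Here $B$ is the product of independent ${\rm Beta}(m+1,\frac12)$ and ${\rm Beta}(b,n-b)$ variables, the second being one if $n=b$.
By uniqueness of Mellin transforms, $g_0(x)=c_0{\rm E}\Psi(x/B)$ with $c_0>0$.

Because $G$ is bounded, the derivatives $G^{(n-1)},\ldots,G'$ are in turn monotone, zero at infinity, and of constant sign.
Integrating $n$ times gives the representation of \citet{williamson},
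\[
G(x)=\int\{(1-x/a)^{(0)}\}^{n-1}\dd F(a),\qquad
\dd F(a)=\frac{a^{n-1}(-1)^nG^{(n)}(a)}{(n-1)!}\,\dd a,
\]
and $F$ is finite.
Now $g$ and $\int g_0(x/a)\dd F(a)$ are bounded solutions of $(m+\frac12)g-xg'=G$.
Their difference is a multiple of $x^{m+1/2}$, and hence is zero.
This proves \eqref{eq:mix}, with $M$ the image of $c_0F\times{\rm law}(B)$ under $(a,B)\mapsto(aB)^{1/2}/2$. The case $s=s'$ follows by continuity.
Proposition~\ref{prop:equiv}(b) gives the bound on $\kappa$.

\pf{Proposition~\ref{prop:top}}
If $y$ is a convex combination of vectors $y_0,\ldots,y_l$, each coordinate of $y^{(0)}$ lies between the smallest and largest corresponding coordinates of the $y_i^{(0)}$. Therefore
\begin{equation}\label{eq:conv}
\|y^{(0)}-y_0^{(0)}\|^2\le\sum_{i=1}^l\|y_i^{(0)}-y_0^{(0)}\|^2 .
\end{equation}
Suppose that $\kappa(\sigma,D)\le k$, where $k$ is $d$ or $d+1$.
Choose a closed cube $C\subset D$ with $k(2-2\sigma)\le1/4$ on $C\times C$, and triangulate it with mesh $h$.
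Factor the matrix at the vertices as in Proposition~\ref{prop:equiv}(c).
Adding zero columns if needed, we may assume that the rows $y(s)$ of $A$ lie in a space of dimension exactly $k$.
Extend $y$ to $C$ linearly on each simplex.

By \eqref{eq:conv} and Carath\'eodory's theorem, $\|z^{(0)}\|\ge1/2$ for every $z$ in the convex hull of the rows.
Put $e(s)=y(s)^{(0)}/\|y(s)^{(0)}\|$. Applying \eqref{eq:conv} on each simplex shows that
\begin{equation}\label{eq:unif}
\langle e(s),e(s')\rangle\to\sigma(s,s')\quad\mbox{uniformly on $C\times C$ as $h\to0$.}
\end{equation}
The convex hull omits the origin, so there are linear coordinates $\lambda_0,\ldots,\lambda_{k-1}$ with $\lambda_0>0$ on it.
By Lemma~\ref{lem:fibre}, the ratios $\lambda_i(y)/\lambda_0(y)$, $1\le i\le d-1$, are constant on a compact connected set $\Gamma_h$ which meets opposite faces.
Along a subsequence, $\Gamma_h$ has a Hausdorff limit $\Gamma$, which is connected and has more than one point.
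If $k=d$, then $e$ is constant on $\Gamma_h$, so $\sigma=1$ on $\Gamma\times\Gamma$. This contradiction proves (a).

Now let $k=d+1$. On $\Gamma_h$, the vector $y(s)$ is a positive multiple of $z_0+u(s)z_1$, where $u=\lambda_d(y)/\lambda_0(y)$ and $z_0,z_1$ do not depend on $s$.
If $u(s')$ lies between $u(s)$ and $u(s'')$, then $y(s')$ is a positive multiple of a convex combination of $y(s)/\|y(s)^{(0)}\|$ and $y(s'')/\|y(s'')^{(0)}\|$.
Hence \eqref{eq:conv} gives
\[
\|e(s')-e(s)\|\le2\|e(s'')-e(s)\| .
\]
Take sufficiently small open balls $O_1,O_2$ about two distinct points of $\Gamma$.
By the last inequality and \eqref{eq:unif}, for small $h$ no value of $u$ from one ball lies between two values from the other.
Some $u_*$ therefore separates the two sets of values.

For $u\le u_*\le u'$, consider $\langle(z_0+uz_1)^{(0)},(z_0+u'z_1)^{(0)}\rangle$.
A coordinate which is nonpositive at $u_*$ contributes zero.
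Of the others, the nondecreasing ones contribute a function affine in $u'$, and the rest a function affine in $u$.
This kernel thus has rank at most four.
By \eqref{eq:unif}, all $5\times5$ minors of $\sigma$ on $(\Gamma\cap O_1)\times(\Gamma\cap O_2)$ vanish.

Next we replace $\Gamma$ by an analytic arc.
Let $\mathcal N$ be an embedded real analytic submanifold of $\R^d$, of least dimension, which contains a nonempty relatively open subset $\Gamma'$ of $\Gamma$.
Its dimension is positive, since $\Gamma$ has no isolated points, and we may take it to be a coordinate ball.
Let $U\subset\mathcal N$ be connected and open, and suppose that it meets $\Gamma'$.
An analytic function on $U$ which vanishes on $U\cap\Gamma'$ must vanish identically.
Otherwise, take a derivative of least order which is nonzero at some point of $U\cap\Gamma'$.
A derivative of one order less then vanishes on $U\cap\Gamma'$ and has nonzero gradient at that point.
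Its zero set near that point contradicts the minimality of $\mathcal N$.

Apply this to the minors, one variable at a time, near two distinct points of $\Gamma'$.
They vanish on a product of neighborhoods of these points in $\mathcal N$.
Let $\omega$ be the analytic arc through the two points which is a line segment in the coordinates of $\mathcal N$, and put $K(a,b)=\rho\{\|\omega(a)-\omega(b)\|\}$.
By analytic continuation, $\det\{K(a_i,b_j)\}_{i,j\le5}=0$ on the whole convex set $\{\max a_i<\min b_j\}$.
Choose a nonsingular matrix $P=\{K(a_i,b_j)\}$ of the largest possible size subject to $\max a_i<\min b_j$.
For $\max a_i<a<b<\min b_j$, maximality gives
\[
K(a,b)=\sum_{i,j}K(a,b_j)\,(P^{-1})_{ji}\,K(a_i,b).
\]
The right side is analytic in $b$ across $b=a$.
Also, $\|\omega(b)-\omega(a)\|$ extends analytically from $b>a$, with nonzero derivative at $b=a$.
Thus $\rho$ extends analytically across $0$. This contradiction proves (b).

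\pf{Proposition~\ref{prop:smooth}}
Put $N=\binom{n+d}d$ and suppose that $\kappa(\sigma,D)<N$.
After a change of units, $D$ contains a cube $C$ of volume one.
Divide $C$ into $j^d$ equal cubes, and factor the matrix at their centers with ${\rm rank}(A)<N$.
Regard each nonzero column $f$ of $A^{(0)}$ as a step function, and give mass $\|f\|^2$ to $f/\|f\|\in L^2(C)$.
This defines a probability measure $\mu_j$ on the unit sphere, whose second-moment kernel tends uniformly to $\sigma$.
If $\Pi_l$ averages over the dyadic subcubes of level $l$, continuity of $\sigma$ gives
\[
\lim_{l\to\infty}\ \limsup_{j\to\infty}\int\|f-\Pi_lf\|^2\dd\mu_j(f)=0 .
\]
Hence $(\mu_j)$ is tight. Let $\mu$ be a subsequential limit, and fix a cube $C'$ in the interior of $C$.

For Borel $E\subset C'$ and small $u,v$, the functional $\int_Ef(s+u)f(s+v)\dd s$ is bounded and continuous on the sphere.
Thus $\int f(s+u)f(s+v)\dd\mu(f)=\sigma(u,v)$ for almost every $s\in C'$.
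By the moment condition and dominated convergence, the forward difference quotients $\Delta_h^af$, $|a|\le n$, are Cauchy in $L^2(\mu\times\dd s)$ as $h\to0$.
So almost every $f$ lies in the Sobolev space $H^n(C')$. For almost every $s$, the second-moment matrix of $\{\partial^af(s)\}_{|a|\le n}$ is
\[
\Omega=\Big\{\int({\rm i}\xi)^a\,\overline{({\rm i}\xi)^b}\,\hat\sigma(\xi)\dd\xi\Big\}_{|a|,|b|\le n}.
\]
It is positive definite, because a nonzero polynomial vanishes only on a null set.

Let $f_1,\ldots,f_N$ be independent with law $\mu_j$. For small $h$ and $s\in C'$,
\begin{equation}\label{eq:det}
\det\{f_i(s+ha)\}_{i\le N,\,|a|\le n}\ \prod_{i,a}f_i(s+ha)=0 .
\end{equation}
Indeed, if all the entries are positive, the determinant is either zero by repetition or a multiple of an $N\times N$ minor of $A$.
Truncate the absolute value of the left side at one and integrate over $C'$.
This gives a bounded continuous functional on $L^2(C)^N$, so \eqref{eq:det} also holds almost everywhere under $\mu^N\times\dd s$.
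Triangular operations replace the entries of the determinant by $\Delta_h^af_i(s)$.
Letting $h\to0$ along a sequence gives $\det\{\partial^af_i(s)\}\prod_if_i(s)=0$ almost everywhere.

The weak gradient of a Sobolev function vanishes almost everywhere on its zero set \citep[Lemma 7.7]{gt}, and by iteration so do its higher weak derivatives.
Therefore $\det\{\partial^af_i(s)\}=0$ almost everywhere, whether or not some $f_i(s)$ is zero.
But its expected square is $N!\det\Omega>0$, a contradiction.

\pf{Proposition~\ref{prop:stable}}
Let $\mathcal M$ be the cone of kernels $\int f(s)f(s')\dd\mu(f)$ which have finite diagonal and use only admissible $f$.
Constants below depend only on $d$, $\beta$ and $T$.

We first show that $\sigma_\beta$ satisfies Proposition~\ref{prop:upper} with room to spare.
Take $m=1$, $n=\lceil3+d/2\rceil$, $b=\beta/2\le1/2$ and $g(x)=\exp(-x^b)$. Then
\[
-G'(x)=\{b(\tfrac32-b)x^{b-1}+b^2x^{2b-1}\}\exp(-x^b)
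\]
is a product of completely monotone functions. Leibniz's rule gives
\begin{equation}\label{eq:room}
(-1)^nG^{(n)}(x)\ge c\,x^{b-n}\exp(-x^b)
\end{equation}
for some $c>0$. Restricting to $B\ge1/2$ in the construction of $M$, we also obtain
\begin{equation}\label{eq:radii}
\dd M(r)\ge c'r^{\beta-1}\dd r\quad\mbox{on }(0,T],\qquad c'>0.
\end{equation}

Choose a smooth $\omega$, supported in $[1,2]$, with $\int\omega(u)\dd u/u=1$.
Then $R=\int_0^TR\,\omega(\|s-s'\|/\lambda)\,\dd\lambda/\lambda$.
The kernel $R(\lambda s,\lambda s')\,\omega(\|s-s'\|)$ has derivatives up to order $d+2$ bounded by $C\delta\lambda^\beta$.
Lemma~\ref{lem:expand} therefore gives, with $r=\lambda r_j$,
\begin{equation}\label{eq:R}
R(s,s')=\int_0^T\sum_j\iint a_{\lambda j}(c,c')\,\phi_{c,r}(s)\,\phi_{c',r}(s')\,\frac{\dd c\,\dd c'}{r^{2d}}\,\frac{\dd\lambda}\lambda ,
\end{equation}
where $a_{\lambda j}$ is symmetric and
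\[
|a_{\lambda j}|\le\bar a_{\lambda j}:=C\delta\lambda^\beta Q^{-j(d+3/2)}w(\|c-c'\|/\lambda).
\]
Here $w\ge0$ is a fixed smooth function, equal to one on $[3/4,9/4]$ and supported in $[1/2,3]$.

Let $\bar R$ be \eqref{eq:R} with $\bar a$ in place of $a$.
Let $R_0$ be the same integral with integrand $2\bar a\,\phi_{c,r}(s)\phi_{c,r}(s')$.
By symmetry in $c$ and $c'$, the kernel $R+\bar R+R_0$ is the integral of
\[
\tfrac12(\bar a+a)\,(\phi_{c,r}+\phi_{c',r})(s)\,(\phi_{c,r}+\phi_{c',r})(s')+(\bar a-a)\,\phi_{c,r}(s)\,\phi_{c,r}(s').
\]
Both weights are nonnegative, and $\|c-c'\|\ge\lambda/2\ge10\sqrt d\,r$ on their support.
The calculations below show that the integrals are finite, so $R+\bar R+R_0\in\mathcal M$.

Integrating over $c$ and $c'$ in $R_0$ gives terms $C\delta Q^{-j(3/2-\beta)}r^\beta\psi_1\{(s-s')/r\}$, with a new constant $C$.
Since $\dd\lambda/\lambda=\dd r/r$, the kernel $R_0$ has the form \eqref{eq:mix}, with a mixing measure on $(0,T]$ of density at most $C'\delta r^{\beta-1}$.
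By \eqref{eq:radii}, $\sigma_\beta/3-R_0\in\mathcal M$ for small $\delta$.

Similarly, $\bar R=\delta\int_0^T\lambda^\beta\tilde w(\|s-s'\|/\lambda)\,\dd\lambda/\lambda$.
The function $\tilde w(\|\cdot\|)$ is a summable combination of convolutions of $w(\|\cdot\|)$ with radial probability densities supported within $2r_0$ of the origin.
So $\tilde w$ is smooth and has compact support in $(0,\infty)$.
With $x=\|s-s'\|^2$, it follows that $\bar R=\delta x^b\zeta(x)$, where $\zeta$ is a fixed smooth function, constant near zero and zero for large $x$.
Its contribution to $G^{(n)}$ is $O(\delta x^{b-n})$ and has bounded support.
By \eqref{eq:room} and Proposition~\ref{prop:upper}, $\sigma_\beta/3-\bar R\in\mathcal M$ for small $\delta$.

Adding the three kernels shows that $2\sigma_\beta/3+R\in\mathcal M$.
Now fix a finite set of sites.
In the remaining $\sigma_\beta/3$, storms of radius less than half the smallest spacing contribute $\varepsilon I$, and $\varepsilon>0$ by \eqref{eq:radii}.
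The rest of the matrix of $\sigma_\beta+R$ comes from $\mathcal M$.
It is a finite sum of matrices $ff^T$ with admissible $f$, since a mean in finite dimensions lies in the convex hull of the values averaged.
Lemma~\ref{lem:pairs} completes the proof.

\pf{Corollary~\ref{cor:rough}}
Let $\chi$ be smooth, compactly supported in $U$, and equal to one on $D$.
Mollify $\sigma$ in both variables with a nonnegative kernel, and replace the integrals by Riemann sums.
This gives kernels $\tilde\sigma=\sum_{i,j}b_i(s)b_j(s')\sigma(s_i,s_j)$, with finitely many smooth $b_i\ge0$, which converge to $\sigma$ in $C^{d+2}$ near $({\rm supp}\,\chi)^2$.
They are dependence functions of finite rank, and all this remains true after rescaling them to unit scale.
The kernel
\[
R=\varepsilon^{-1}(1-\varepsilon)\chi(s)\chi(s')(\sigma-\tilde\sigma)
\]
vanishes on the diagonal, has support in a fixed compact set, and is arbitrarily small in $C^{d+2}$.
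Since $\beta\le1$, Proposition~\ref{prop:stable} applies to it.
On $D$ our kernel equals $(1-\varepsilon)\tilde\sigma+\varepsilon(\sigma_\beta+R)$, and $\kappa$ is subadditive.

\pf{Corollary~\ref{cor:br}}
Suppose that $g(x)=\int_0^\infty e^{-vx}f(v)\dd v$, where $f$ is a smooth probability density and $vf(v)$ is bounded and vanishes at zero.
Then $G$ is bounded and vanishes at infinity. Integration by parts gives
\begin{equation}\label{eq:laplace}
G(x)=\int_0^\infty e^{-vx}v^{-m-1/2}\{v^{m+3/2}f(v)\}'\dd v .
\end{equation}
So Proposition~\ref{prop:upper} applies whenever $v^{m+3/2}f(v)$ is nondecreasing.
For $g(x)=\exp(-x^{\beta/2})$ with $\beta<2$, the density $f$ is positive stable.
\citet{kanter} shows that $f(v)=qv^{-q-1}{\rm E}\{Y\exp(-Yv^{-q})\}$, where $q=\beta/(2-\beta)$ and $Y$ is a positive random variable.
The condition therefore holds if $q\le m+1/2$.
This proves (b), and $m=1$ gives the upper bound in (a) for $\beta\le6/5$.

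For $d\le2$ and $\beta=3/2$, take $m=1$ and $n=4$. With $y=x^{3/4}$, direct differentiation gives
\[
x^4G^{(4)}(x)=(3/4)^5\big(\tfrac53y+\tfrac53y^2+\tfrac59y^3+y^5\big)e^{-y}\ge0 .
\]
For $\beta<3/2$ we have $\exp(-r^\beta)={\rm E}\exp(-Sr^{3/2})$ with $S$ positive stable, so \eqref{eq:mix} again holds with $m=1$.
The lower bounds in (a) follow from Proposition~\ref{prop:top}.
Part (c) follows from Proposition~\ref{prop:smooth}, with $n$ arbitrary.

\pf{Corollary~\ref{cor:matern}}
The function $\rho_\nu(\sqrt x)$ is the Laplace transform of the density proportional to $v^{-\nu-1}e^{-1/(4v)}$.
Thus \eqref{eq:laplace} gives the upper bound when $\nu\le m+1/2$.
The spectral density is proportional to $(1+\|\xi\|^2)^{-\nu-d/2}$, so Proposition~\ref{prop:smooth} applies for every integer $n<\nu$.

Unless $\nu-1/2$ is an integer, the expansion of $\rho_\nu$ at zero contains either a noninteger power $r^{2\nu}$ or the term $r^{2\nu}\log r$.
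Proposition~\ref{prop:top}(b) then gives $\kappa_\nu\ge d+2$, which matches $N_1$ when $\nu<3/2$.

Finally, let $d=1$ and $\nu=m+1/2$.
The storms $f_c(s)=\{e^{s-c}(c-s)^m\}^{(0)}$ are positive parts of functions in ${\rm span}(e^s,se^s,\ldots,s^me^s)$.
The kernel $\int f_c(s)f_c(s')\dd c$ has spectral density proportional to $(1+\xi^2)^{-m-1}$.
Hence $\kappa_\nu\le m+1$, which matches the lower bound.

\end{document}
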